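\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator*{\argmin}{argmin}
\def\HH{\mathcal{H}}
\def\PP{\mathcal{P}}
\def\WW{\mathcal{W}}
\def\NN{\mathcal{N}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\begin{document}
\title{Exponential Convergence of Kernel Herding with Non-Negative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fully corrective kernel herding summarizes a distribution by a few points with non-negative weights. With the Gaussian kernel it has long been observed to converge very fast. Yet the known bound on its maximum mean discrepancy after $n$ steps is the Monte Carlo rate $O(n^{-1/2})$, and the usual condition for linear convergence provably fails in infinite dimensions. We prove that the algorithm nevertheless converges linearly, as $e^{-cn}$, for every positive Lipschitz density on an interval. On the cube of dimension $d\ge2$ we prove the rate $\exp(-cn^{1/d^2})$ for every density bounded away from zero. Stretched exponential rates persist on convex bodies, under inexact maximization, and on random data sets uniformly in their size. We then show that sampling the next point from the positive part of the witness function gives the rate $\exp(-cn^{1/d}(\log n)^{1-2/d})$ for every distribution on the cube, including every finite data set. Both the linear rate and this last rate are optimal up to logarithmic factors in the number of points.
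\end{abstract}

\section{Introduction}
Many tasks in machine learning replace a distribution, or a large data set, by a small weighted set of points. The points serve as quadrature nodes, as particles in a filter, or as prototypes shown to an analyst. In these uses the weights should be non-negative, so that the summary is stable and is itself a measure. Its quality is commonly scored by the maximum mean discrepancy (MMD) \cite{gretton}. Kernel herding \cite{welling,chen} lowers this score one point at a time and is an instance of the Frank--Wolfe method \cite{bach}. Its \emph{fully corrective} version refits all the weights after every selection.

Frank--Wolfe converges linearly when the target lies in the relative interior of the feasible set \cite{beck}. Bach, Lacoste-Julien and Obozinski \cite{bach} showed that this condition fails for Mercer kernels of infinite rank, and left open why herding is fast for such kernels. Experiments have since confirmed that corrective variants converge far faster than $n^{-1/2}$ \cite{skh,tt,ttp}. To our knowledge, $O(n^{-1/2})$ has remained the best published guarantee for the Gaussian kernel, even for the uniform distribution on an interval.

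In this paper we show that for the Gaussian kernel the number of steps needed to reach error $\eps$ is polylogarithmic in $1/\eps$. The optimality conditions for the weights produce, at each step, a non-negative function of mean at most one. It vanishes at the new point and is at least one at all earlier points. As long as the error exceeds $\eps$, this function is close to a polynomial of degree about $\log(1/\eps)/\log\log(1/\eps)$. A non-negative polynomial of small mean cannot be steep. The selected points are therefore well separated, and there cannot be many of them. On an interval we go further by applying the algorithm's own quadrature rule to a square root of the polynomial.

Our contributions for the Gaussian kernel are as follows.
\begin{itemize}
\item On an interval, fully corrective herding converges linearly for every positive Lipschitz density (Theorem~\ref{thm:linear}).
\item On the cube with $d\ge2$, it has error $O(\exp(-cn^{1/d^2}))$ for every density bounded away from zero (Theorem~\ref{thm:cube}). We do not know whether this exponent is sharp.
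\item A stretched exponential rate holds on convex bodies, with inexact maximization, and on i.i.d.\ data sets with constants independent of their size (Corollary~\ref{cor:data}).
\item If the next point is sampled in proportion to the positive part of the witness function, the exponent improves to the optimal $1/d$, for \emph{every} distribution on the cube (Theorem~\ref{thm:sample} and Lemma~\ref{lem:lower}).
\end{itemize}

\section{Problem Statement}
Let $\Omega\subseteq[-1,1]^d$ be a compact set of candidates and let $\mu$ be a probability measure on $\Omega$. Let $k$ be a continuous positive definite kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $\HH$. Our main example is the Gaussian kernel
\[
k(x,y)=\exp\left(-\|x-y\|_2^2/(2\sigma^2)\right),
\]
with any fixed $\sigma>0$. For a finite signed measure $\nu$ write $k_\nu=\int k(\cdot,y)\,d\nu(y)$. Then
\[
\MMD(\mu,\nu)=\|k_\mu-k_\nu\|_\HH=\sup_{\|f\|_\HH\le1}\int f\,d(\mu-\nu).
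\]

For a finite $S\subseteq\Omega$, let $\WW(S)$ be either the probability measures on $S$ (the \emph{convex} version) or all non-negative measures on $S$ (the \emph{conic} version). All our results hold for both. Given $S_n=\{x_1,\dots,x_n\}$, put
\begin{equation}\label{eq:fit}
\nu_n\in\argmin_{\nu\in\WW(S_n)}\MMD(\mu,\nu),\quad \eps_n=\MMD(\mu,\nu_n).
\end{equation}
The \emph{witness function} and its centered form are
\begin{equation}\label{eq:witness}
r_n=k_\mu-k_{\nu_n},\qquad h_n=r_n-\int r_n\,d\nu_n .
\end{equation}
Herding chooses $x_{n+1}$ to maximize the witness. The errors $\eps_n$ are non-increasing and at most $2$. If one of them is zero, the algorithm stops and we set all later errors to zero. Our goal is to bound the rate at which $\eps_n$ decays.

\section{Related Work}
Herding with equal weights is due to \cite{welling,chen}, and its Frank--Wolfe variants were developed in \cite{bach,skh,briol}. The fast rates in these works rest on the interior condition. The geometric rates of \cite{khanna} concern nearly atomic targets. On a finite candidate set, fully corrective Frank--Wolfe converges linearly at a rate set by the pyramidal width \cite{lj}, which degenerates as the set grows. The conic version on a finite set is the ProtoDash algorithm \cite{protodash}, whose guarantee is an approximation ratio set by restricted eigenvalues of the kernel matrix. The KKT conditions in our Lemma~\ref{lem:kkt} are the ones used in its analysis.

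The closest work is by Tsuji and Tanaka \cite{tt}. They show that optimal convex weights on a \emph{given} node set achieve at least the square root of the interpolation rate of that set. As they note, this does not analyze the algorithm, whose nodes are not known to be well spread. We need no such covering property.

For \emph{signed} weights, greedy methods enjoy rates governed by metric entropy \cite{siegelxu,lisiegel,gkq}. These methods project onto the span of the selected atoms, so that the residual vanishes at every selected point. Sign constraints destroy this property. Fast rules with convex weights can be built in other ways, such as recombination or the reweighting of an i.i.d.\ pool \cite{hol,hayakawa}. Thus the existence of such rules is known, and what we prove is that herding finds them.

Several ingredients are borrowed. Bounding iterations through the separation of iterates is classical for cutting planes \cite{kelley} and greedy interpolation \cite{dsw}. Adaptive sampling of nodes, with signed weights, appears in \cite{epperly}. Our proof of Theorem~\ref{thm:sample} uses Lewis's change of density \cite{lewis} and an elementary version of an entropy estimate from \cite{blm}. Its final counting step resembles the analysis of learning from smoothed data in \cite{brs}.

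\section{Fully Corrective Herding Framework}
Algorithm~\ref{alg:greedy} is the standard method. Its parameter $\gamma$ is the accuracy of the maximization, and $\gamma=1$ means that $x_{n+1}$ maximizes $r_n$. Ties are broken arbitrarily. Algorithm~\ref{alg:sample} changes only the selection step, with $(a)_+=\max(a,0)$. In both algorithms a point whose weight drops to zero stays in $S_n$.

\begin{algorithm}[t]
\caption{Fully corrective herding}\label{alg:greedy}
\begin{algorithmic}
\STATE \textbf{Input:} $k$, $\mu$, $\Omega$, $\gamma\in(0,1]$, any $x_1\in\Omega$
\FOR{$n=1,2,\dots$}
\STATE compute $\nu_n,\eps_n,h_n$ by \eqref{eq:fit}, \eqref{eq:witness}; stop if $\eps_n=0$
\STATE choose $x_{n+1}\in\Omega$ with $h_n(x_{n+1})\ge\gamma\max_\Omega h_n$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Herding with witness sampling}\label{alg:sample}
\begin{algorithmic}
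\STATE \textbf{Input:} $k$, $\mu$, any $x_1\in\Omega$
\FOR{$n=1,2,\dots$}
\STATE compute $\nu_n,\eps_n,h_n$ by \eqref{eq:fit}, \eqref{eq:witness}; stop if $\eps_n=0$
\STATE draw $x_{n+1}$ from the law proportional to $(h_n)_+\,d\mu$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Preliminaries}
Let $\PP_L$ be the real polynomials of total degree at most $L$ on $\R^d$. The positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on $d$, $\sigma$, $\gamma$ and the underlying density and domain. They never depend on $n$, $L$ or $x_1$. A constant $C_d$ depends only on $d$.

\begin{definition}[Approximation error]
\[
E_L=\sup_{\|f\|_\HH\le1}\ \min_{q\in\PP_L}\ \max_{\Omega}|f-q| .
\]
\end{definition}

For the Gaussian kernel, each $f\in\HH$ extends to $\R^d$ with the same norm. A $j$th derivative at a point in a unit direction is a functional of squared norm $(2j-1)!!\,\sigma^{-2j}\le2^jj!\,\sigma^{-2j}$. Taylor's theorem at the origin therefore gives
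\begin{equation}\label{eq:EL}
E_L\le\frac{(\sqrt{2d}/\sigma)^{L+1}}{\sqrt{(L+1)!}}\le Ce^{-\frac14L\log L},
\end{equation}
where $C$ depends only on $d$ and $\sigma$.

\begin{definition}[Steepness]
$R_L\in[0,\infty]$ is the least number such that for all $q\in\PP_L$ and $x,y\in\Omega$,
\[
|q(x)-q(y)|\le R_L\|x-y\|_\infty\int|q|\,d\mu .
\]
\end{definition}

On the cube we use angles, writing $\cos\theta$ for $(\cos\theta_1,\dots,\cos\theta_d)$. For a single angle $t$ let $\rho_L(t)=|\sin t|+1/L$. Then $1/L\le\rho_L\le2$ and
\begin{equation}\label{eq:rho}
\rho_L(t)\le(1+L|u|)\,\rho_L(t+u).
\end{equation}

\subsection{Theoretical Guarantees}
We state the results here and prove them in the Appendix. All the upper bounds start from the following lemma.

\begin{lemma}[Optimality conditions]\label{lem:kkt}
We have $h_n\le0$ on $S_n$, $h_n=0$ on $\supp\nu_n$, and $\int h_n\,d\mu=\eps_n^2$. If $\eps_n>0$, the function $p_n=1-h_n/\max_\Omega h_n$ satisfies:
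\begin{itemize}
\item[(a)] $p_n\ge0$ on $\Omega$ and $\int p_n\,d\mu\le1$;
\item[(b)] $p_n\ge1$ on $S_n$, with equality on $\supp\nu_n$;
\item[(c)] $p_n=b-f$ for a constant $|b|\le1/\eps_n$ and some $f$ with $\|f\|_\HH\le1/\eps_n$;
\item[(d)] in Algorithm~\ref{alg:greedy}, $p_n(x_{n+1})\le1-\gamma$.
\end{itemize}
\end{lemma}

\begin{theorem}[General domains]\label{thm:general}
For every kernel, Algorithm~\ref{alg:greedy} satisfies $\eps_n\le4E_L/\gamma$ whenever $n\ge(1+5R_L/\gamma)^d$.
\end{theorem}

\begin{corollary}\label{cor:data}
Let $B\subseteq[-1,1]^d$ be compact and convex with non-empty interior. Let $P$ be a distribution on $B$ with density bounded away from zero. For the Gaussian kernel, Algorithm~\ref{alg:greedy} satisfies
\[
\eps_n\le C\exp\left(-c\,n^{\frac1{2d(d+1)}}\log n\right)\quad\text{for all }n
\]
in each of the following cases.
\begin{itemize}
\item[(i)] $\Omega=B$ and $\mu=P$.
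\item[(ii)] $\Omega$ consists of $N$ independent draws from $P$ and $\mu$ is their empirical measure. Here the claim holds with probability at least $1-CNe^{-c\sqrt N}$, and $c,C$ do not depend on $N$.
\end{itemize}
\end{corollary}

With exact maximization, $p_n$ vanishes at the new point. We can then work with a square root, which is much less steep.

\begin{lemma}[Packing]\label{lem:pack}
Let $L\ge1$, $A\ge1$ and $y_1,\dots,y_m\in[-1,1]^d$. Suppose that for each $i\ge2$ there is $Q_i\in\PP_L$ with $Q_i(y_i)\le1/4$, with $Q_i(y_j)\ge1$ for all $j<i$, and with
\[
0\le Q_i(\cos\theta)\le A\prod_{a=1}^d\rho_L(\theta_a)^{-1}\quad\text{for all }\theta .
\]
Then $m\le C_d\,A^{d/2}\big(\sum_{j=1}^L(L/j)^{d/2}\big)^d$.
\end{lemma}

\begin{theorem}[The cube]\label{thm:cube}
Let $\Omega=[-1,1]^d$, let $\mu$ have a density bounded away from zero, and let $\gamma=1$. For every kernel, Algorithm~\ref{alg:greedy} satisfies $\eps_n\le8E_L$ whenever
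\[
n\ge CL^{d^2}\Big(\sum_{j=1}^Lj^{-d/2}\Big)^d .
\]
For the Gaussian kernel and $d\ge2$, it follows that
\[
\eps_n\le C\exp\big(-c\,n^{1/d^2}\big).
\]
\end{theorem}

For $d=1$ this theorem spends $L^{3/2}$ steps to reach the error $E_L$, because it takes $A$ of order $L$. Linear convergence needs $A$ of order $\log^2L$. We obtain this from the equality case in Lemma~\ref{lem:kkt}(b), which has not been used so far. Let $T_j$ be the Chebyshev polynomials, and set
\[
\omega(x)=e^{-x^2/(2\sigma^2)},\quad \tau_j=\frac{(2\sigma)^{-j}}{\sqrt{j!}},\quad \kappa=e^{e/(4\sigma^2)} .
\]

\begin{lemma}[Chebyshev estimates]\label{lem:cheb}
For the Gaussian kernel on $[-1,1]$:
\begin{itemize}
\item[(i)] $\|\omega T_j\|_\HH\le\kappa/\tau_j$ for all $j\ge0$;
\item[(ii)] if $\|f\|_\HH\le1$ or $f\equiv1$, then $f/\omega=\sum_ja_jT_j$ with $|a_j|\le2\kappa\tau_j$.
\end{itemize}
\end{lemma}

The same sequence $\tau_j$ appears in both parts. Hence the degree needed to approximate $p_n/\omega$ exceeds the degree that $\omega\nu_n$ integrates accurately by only a constant. This is what makes the next lemma possible.

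\begin{lemma}[Height]\label{lem:height}
Let $k$ be Gaussian, let $\Omega=[-1,1]$, let $\mu$ have a positive Lipschitz density, and let $\gamma=1$. There are constants $L_0,C$ with the following property. If $L\ge L_0$ and $\tau_{L+1}<\eps_n\le\tau_L$ in Algorithm~\ref{alg:greedy}, then some $Q\in\PP_{L+1}$ satisfies $Q(x_{n+1})\le1/4$, $Q\ge1$ on $S_n$, and
\[
0\le Q(\cos\theta)\le C(\log L)^2/\rho_L(\theta)\quad\text{for all }\theta .
\]
\end{lemma}

\begin{theorem}[Linear convergence]\label{thm:linear}
For the Gaussian kernel and any positive Lipschitz density on $\Omega=[-1,1]$, Algorithm~\ref{alg:greedy} with $\gamma=1$ satisfies
\[
\eps_n\le Ce^{-cn}\quad\text{for all }n .
\]
\end{theorem}

The density assumptions prevent the maximizer from falling where $\mu$ has almost no mass. Sampling makes them unnecessary.

\begin{theorem}[Every distribution]\label{thm:sample}
Let $k$ and $\mu$ be arbitrary, $L\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~\ref{alg:sample} satisfies $\eps_n\le8E_L$ for all
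\[
n\ge C_d\,L^d\left(\log^2L+\log(1/\delta)\right).
\]
For the Gaussian kernel and each $n\ge2$, it follows that with probability at least $1-1/n$,
\[
\eps_n\le C\exp\left(-c\,n^{1/d}(\log n)^{1-2/d}\right),
\]
where $c,C$ depend only on $d$ and $\sigma$.
\end{theorem}

\begin{remark}
The proof uses polynomials only to bound the size of one finite set $Y$. If $\Omega$ has $N\ge2$ points, then $|Y|\le N$ trivially. In that case $\PP_L$ may be replaced, also in the definition of $E_L$, by any space of dimension $D\ge2$ that contains the constants. The number of steps becomes $O(D(\log D\log N+\log(1/\delta)))$ with an absolute constant.
\end{remark}

For comparison we record a lower bound. It follows from a standard fooling argument; see \cite{kog} for bounds of this kind with Gaussian targets.

\begin{lemma}[Lower bound]\label{lem:lower}
Let $k$ be Gaussian and let $\mu$ have a density bounded away from zero on $[-1,1]^d$. Every signed measure $\nu$ on $n\ge2$ points satisfies $\MMD(\mu,\nu)\ge\exp(-Cn^{1/d}\log n)$.
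\end{lemma}

\section{Time Complexity}
Step $n$ of either algorithm makes one selection and solves one convex quadratic program in $n$ variables. The classical analysis allows $O(\eps^{-2})$ steps to reach error $\eps$. For the Gaussian kernel, Theorems~\ref{thm:cube} and~\ref{thm:linear} reduce this to $O((\log(1/\eps))^{d^2})$ in every dimension.

By Lemma~\ref{lem:lower}, any method needs at least of order $(\log(1/\eps)/\log\log(1/\eps))^d$ points. On an interval Algorithm~\ref{alg:greedy} exceeds this by a factor $O(\log\log(1/\eps))$. In every dimension Algorithm~\ref{alg:sample} exceeds it by a factor $O((\log\log(1/\eps))^2)$.

On a data set of size $N$, tabulating $k_\mu$ takes $O(N^2)$ kernel evaluations. After that, selection $n$ costs $O(Nn)$ operations, whether we maximize the witness or sample from it. An error of $N^{-1/2}$ is reached with a number of points polylogarithmic in $N$, with high probability. This holds for Algorithm~\ref{alg:greedy} on the random data of Corollary~\ref{cor:data}, and for Algorithm~\ref{alg:sample} on every data set in the cube.

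\section{Discussion}
We have shown that fully corrective herding with the Gaussian kernel converges linearly on an interval and at a stretched exponential rate in every fixed dimension. The failure of the interior condition is therefore no obstacle to fast convergence. Sampling the witness gives a nearly optimal rate for every distribution on the cube.

Some questions remain. For Algorithm~\ref{alg:greedy} with $d\ge2$ we only locate the exponent between $1/d^2$ and $1/d$. Our bounds for that algorithm need $\mu$ to have mass throughout the search region, so they do not cover a search over all of $\R^d$. The proofs assume that the weights are fitted exactly and that points of zero weight are retained. We have not optimized the dependence of the constants on $d$ and $\sigma$.

\appendix
\subsection{Classical Results}
We use the following published facts.

\textbf{(F1)} Markov's inequality \cite{wilhelmsen}. For a compact convex $B$ with non-empty interior there is $b\ge1$ such that $\max_B\|\nabla q\|_2\le bL^2\max_B|q|$ for all $L$ and all $q\in\PP_L$.

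\textbf{(F2)} Fej\'er--Riesz \cite[Sec.~1.2]{szego}. If a univariate $Q\in\PP_L$ is non-negative on $[-1,1]$, then $Q(\cos\theta)=|F(\theta)|^2$, where $F$ is a polynomial of degree at most $L$ in $e^{i\theta}$.

\textbf{(F3)} M.~Riesz's interpolation formula \cite[Ch.~X]{zygmund}. For a trigonometric polynomial $F$ of degree at most $L$ and $u_j=(2j-1)\pi/(2L)$, it gives
\[
|F'(\theta)|\le\sum_{j=1}^L\frac{|F(\theta+u_j)|+|F(\theta-u_j)|}{4L\sin^2(u_j/2)} .
\]

\textbf{(F4)} Let $v$ be positive and Lipschitz on $[-1,1]$ and let $a\in\{0,1\}$. The orthonormal polynomials $P^{(a)}_m$ for the weight $(1-x^2)^av(x)$ satisfy
\[
|\sin\theta|^a\,|P^{(a)}_m(\cos\theta)|\le C\rho_{m+1}(\theta)^{-1/2}.
\]
For $v=1$ this is the standard bound on Jacobi polynomials \cite[Thm.~7.32.2]{szego}. The general case follows from Korous's theorem \cite[Thm.~7.1.3]{szego}, which bounds $|P^{(a)}_m|$ by a constant times the sum of the moduli of the polynomials of degrees $m$ and $m-1$ for $v=1$.

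\textbf{(F5)} Christoffel--Darboux \cite[Sec.~11.4]{szego}. If $\varphi_0,\varphi_1,\dots$ are the orthonormal polynomials in $e^{i\theta}$ for a weight on the circle, then
\[
\Big|\sum_{j=0}^\ell\varphi_j(\theta)\overline{\varphi_j(t)}\Big|\le\frac{2|\varphi_{\ell+1}(\theta)|\,|\varphi_{\ell+1}(t)|}{|1-e^{i(\theta-t)}|}.
\]

\textbf{(F6)} Lewis's theorem \cite{lewis}. Every finite-dimensional subspace of $L^1(\mu)$ has a basis, written as a vector-valued function $\Phi$, with $\int\Phi\Phi^T/\|\Phi\|_2\,d\mu=I$.

\textbf{(F7)} Sign vectors \cite{pollackroy}. Any $m\ge d$ polynomials in $\PP_L$, $L\ge1$, realize at most $(CLm/d)^d$ sign vectors in $\{-,0,+\}^m$, where $C$ is absolute.

We need one consequence of (F4). The \emph{lift} of a measure on $[-1,1]$ is the measure on the circle obtained by splitting the mass at $x$ equally between $\pm\arccos x$. The lift of $v(x)\,dx$ is $d\lambda=\frac12v(\cos\theta)|\sin\theta|\,d\theta$. Its orthonormal polynomials in $e^{i\theta}$ satisfy
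\begin{equation}\label{eq:phi}
|\varphi_j(\theta)|^2\le C/\rho_L(\theta)\qquad(0\le j\le2L).
\end{equation}
This is clear for $j=0$. For $1\le m\le L$, let $U_m$ be the space of trigonometric polynomials of degree at most $m$ that are orthogonal in $L^2(\lambda)$ to those of degree at most $m-1$. As $\lambda$ is even, $P^{(0)}_m(\cos\theta)$ and $\sin\theta\,P^{(1)}_{m-1}(\cos\theta)$ form an orthonormal basis of $U_m$. Both $e^{-im\theta}\varphi_{2m}$ and $e^{-i(m-1)\theta}\varphi_{2m-1}$ are unit vectors in $U_m$. Cauchy--Schwarz and (F4) now give \eqref{eq:phi}.

\subsection{Proof of Lemma~\ref{lem:kkt}}
Write $\nu_n=\sum_jw_j\delta_{x_j}$. The derivative of $\frac12\MMD^2$ with respect to $w_j$ is $-r_n(x_j)$. By the KKT conditions there is a multiplier $\beta$, equal to zero in the conic version, such that
\[
r_n(x_j)\le\beta\ \text{ for all }j,\qquad w_j>0\implies r_n(x_j)=\beta .
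\]
In both versions $\int r_n\,d\nu_n=\beta$. So $h_n=r_n-\beta$ is non-positive on $S_n$ and zero on $\supp\nu_n$. Moreover $\eps_n^2=\int r_n\,d(\mu-\nu_n)=\int h_n\,d\mu$.

It follows that $M=\max_\Omega h_n\ge\eps_n^2$, and (a), (b) and (d) are immediate. For (c), note that $p_n=(\max_\Omega r_n-r_n)/M$ and $|r_n(x)|\le\|r_n\|_\HH=\eps_n$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
Suppose $\eps_n>4E_L/\gamma$ and let $i\le n$. By Lemma~\ref{lem:kkt}(c) there is $q\in\PP_L$ with $|p_i-q|\le E_L/\eps_i\le\gamma/4$ on $\Omega$. Part (a) gives $\int|q|\,d\mu\le5/4$. For $j\le i$, parts (b) and (d) give
\[
\gamma/2\le q(x_j)-q(x_{i+1})\le\tfrac54R_L\|x_j-x_{i+1}\|_\infty .
\]
Hence $x_1,\dots,x_{n+1}$ have mutual $\ell_\infty$ distances at least $\Delta=2\gamma/(5R_L)$. The cube holds at most $(1+2/\Delta)^d$ such points, so $n<(1+5R_L/\gamma)^d$. \qed

\subsection{Proof of Corollary~\ref{cor:data}}
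Let $U(x,t)$ be the closed Euclidean ball of radius $t$ about $x$. For $x\in B$, the set $B\cap U(x,t)$ contains a copy of $B$ scaled by $\min(1,t/\operatorname{diam}B)$. So $P(U(x,t))\ge ct^d$ for $t\le1$. Put $t_L=1/(2bL^2)$ with $b$ from (F1), and consider the condition
\begin{equation}\label{eq:mass}
\mu(U(x,t_L))\ge cL^{-2d}\quad\text{for all }x\in B .
\end{equation}
Let $q\in\PP_L$ and let $x$ maximize $|q|$ on $B$. By (F1), $|q|\ge|q(x)|/2$ on $B\cap U(x,t_L)$. Thus \eqref{eq:mass} implies
\begin{equation}\label{eq:nik}
\max_B|q|\le CL^{2d}\int|q|\,d\mu ,
\end{equation}
and (F1) then gives $R_L\le CL^{2d+2}$.

Take $L=\lfloor c_1n^{1/(2d(d+1))}\rfloor$ for a small constant $c_1\le1$. If $L\ge1$ and \eqref{eq:mass} holds, then Theorem~\ref{thm:general} and \eqref{eq:EL} give the claim. Bounded values of $n$ are covered by $\eps_n\le2$. This proves (i).

In (ii) the selected points are distinct by Lemma~\ref{lem:kkt}(b) and (d), so $\eps_n=0$ for $n\ge N$. We therefore need \eqref{eq:mass} only for $L\le N^{1/(2d(d+1))}$, and then $L^{2d}\le\sqrt N$. For each such $L$ take a $t_L/2$-net of $B$ with at most $CL^{2d}$ points. The ball of radius $t_L/2$ about a net point has probability at least $cL^{-2d}\ge c/\sqrt N$. By the Chernoff bound its empirical mass is at least half its probability, except with probability $e^{-c\sqrt N}$. Every ball in \eqref{eq:mass} contains one of these balls. A union bound over at most $CN$ balls finishes the proof. \qed

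\subsection{Proof of Lemma~\ref{lem:pack}}
Let $W(\theta)=\big(A\prod_a\rho_L(\theta_a)^{-1}\big)^{1/2}$. Fix $i$ and all angles except $\theta_a$. By (F2), $\sqrt{Q_i(\cos\theta)}=|F(\theta_a)|$ for a trigonometric polynomial $F$ of degree at most $L$. In (F3) we have $\sin(u_j/2)\ge j/(2L)$, and \eqref{eq:rho} gives $|F(\theta_a\pm u_j)|\le(1+\pi j)^{1/2}W(\theta)$. Hence
\begin{equation}\label{eq:bern}
|F'(\theta_a)|\le2LW(\theta)\sum_{j\ge1}\frac{(1+\pi j)^{1/2}}{j^2}\le CLW(\theta).
\end{equation}

Divide $[0,\pi]^d$ into cells of side $\pi/L$, indexed by $\mathbf j\in\{1,\dots,L\}^d$. Put $j_a'=\min(j_a,L+1-j_a)$. On the cell $\mathbf j$ we have $\rho_L(\theta_a)\ge j_a'/L$, and so
\[
W(\theta)\le W_{\mathbf j}:=\Big(A\prod_aL/j_a'\Big)^{1/2},\qquad W_{\mathbf j}\ge1 .
\]
Suppose $y_i=\cos\theta$ and an earlier point $\cos\theta'$ both have their angles in this cell. The values of $\sqrt{Q_i}$ at the two points differ by at least $1/2$. Join $\theta$ to $\theta'$ by $d$ coordinate segments and apply \eqref{eq:bern}. This gives $\|\theta-\theta'\|_\infty\ge1/(C_dLW_{\mathbf j})$. The cell therefore contains at most $C_dW_{\mathbf j}^d$ of the points. Summing over the cells proves the lemma. \qed

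\subsection{Proof of Theorem~\ref{thm:cube}}
Let $Q\in\PP_L$ be univariate and non-negative on $[-1,1]$. Expand its factor $F$ from (F2) in the polynomials $\varphi_j$ for $v=1$. Cauchy--Schwarz and \eqref{eq:phi} give
\begin{equation}\label{eq:chris}
Q(\cos\theta)\le\sum_{j\le L}|\varphi_j(\theta)|^2\int|F|^2d\lambda\le\frac{CL}{\rho_L(\theta)}\int_{-1}^1Q\,dx .
\end{equation}

Now suppose $\eps_n>8E_L$ and let $i\le n$. By Lemma~\ref{lem:kkt}(c), $p_i$ is within $1/8$ of a polynomial in $\PP_L$. Adding $1/8$ gives $Q_{i+1}\in\PP_L$ with $p_i\le Q_{i+1}\le p_i+1/4$. This polynomial is non-negative on the cube, at most $1/4$ at $x_{i+1}$, and at least $1$ on $S_i$. Also $\int_\Omega Q_{i+1}\,dx\le C\int Q_{i+1}\,d\mu\le C$. Applying \eqref{eq:chris} in each variable in turn shows that Lemma~\ref{lem:pack} holds for $x_1,\dots,x_{n+1}$ with $A=CL^d$. Therefore
\[
n+1\le CL^{d^2}\Big(\sum_{j\le L}j^{-d/2}\Big)^d,
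\]
which proves the first claim.

For $d\ge2$ and $L\ge2$ the right side is at most $C(L\log L)^{d^2}$. For large $n$, take the largest $L$ for which this quantity is at most $n$. Then $L\log L\ge cn^{1/d^2}$, and \eqref{eq:EL} gives the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:cheb}}
We have $k(x,y)=\omega(x)\omega(y)\sum_m(xy)^m/(\sigma^{2m}m!)$. The functions $\omega(x)x^m$ form an orthogonal basis of $\HH$, with norms $\sigma^m\sqrt{m!}=2^{-m}/\tau_m$ \cite{shs}. For $0\le2i\le m$ we have $m!/(m-2i)!\ge(m/e)^{2i}$, because the largest $2i$ factors of $m!$ have geometric mean at least $(m!)^{1/m}\ge m/e$. Consequently
\begin{equation}\label{eq:tau}
m^i\,\tau_m\le\left(\frac{e}{4\sigma^2}\right)^i\tau_{m-2i}.
\end{equation}

(i) The case $j=0$ is trivial. For $j\ge1$ the coefficient of $x^{j-2i}$ in $T_j$ has modulus $\frac{j}{j-i}\binom{j-i}{i}2^{j-2i-1}\le2^{j-2i}j^i/i!$. The triangle inequality and \eqref{eq:tau} give
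\[
\|\omega T_j\|_\HH\le\sum_{i\le j/2}\frac{j^i}{i!\,\tau_{j-2i}}\le\frac{\kappa}{\tau_j}.
\]

(ii) Write $f/\omega=\sum_mg_mx^m$. If $\|f\|_\HH\le1$, then $|g_m|\le2^m\tau_m$. The same bound holds for $f\equiv1$. Indeed, the odd coefficients vanish, $g_{2i}=\sigma^{-2i}/(2^ii!)$, and $(2i)!\le4^i(i!)^2$. For $m=j+2i$, the coefficient of $T_j$ in $x^m$ lies between $0$ and $2^{1-m}\binom mi\le2^{1-m}m^i/i!$. All series converge absolutely, and \eqref{eq:tau} gives
\[
|a_j|\le2\sum_{i\ge0}\frac{(j+2i)^i\,\tau_{j+2i}}{i!}\le2\kappa\tau_j .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:height}}
Write $\rho=\rho_L$. Since $\tau_{j+1}/\tau_j=1/(2\sigma\sqrt{j+1})$, we have $\sum_{j\ge m}\tau_j\le C\tau_m$ and $\sum_{j\le m}1/\tau_j\le C/\tau_m$ for all $m$.

\emph{Step 1: the polynomial.} By Lemmas~\ref{lem:kkt}(c) and~\ref{lem:cheb}(ii), $p_n/\omega=\sum_ja_jT_j$ with $|a_j|\le4\kappa\tau_j/\eps_n$. For $L_0$ large,
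\[
\sum_{j\ge L+2}|a_j|\le C\tau_{L+2}/\tau_{L+1}\le1/8 .
\]
Let $Q=\frac18+\sum_{j\le L+1}a_jT_j$, so that $p_n/\omega\le Q\le p_n/\omega+1/4$ on $[-1,1]$. Since $c\le\omega\le1$, Lemma~\ref{lem:kkt} shows that $Q\ge0$, that $Q\ge1$ on $S_n$, and that $Q(x_{n+1})\le1/4$. It also shows that
\begin{equation}\label{eq:Q}
\int Q\,\omega\,d\mu\le\tfrac54,\qquad Q\le C\ \text{ on }\supp\nu_n .
\end{equation}
It remains to bound $Q$ from above.

\emph{Step 2: the current rule is nearly exact.} Let $\lambda$ and $\lambda'$ be the lifts of $\omega\mu$ and $\omega\nu_n$. Both are non-negative measures. For every integer $j$, Lemma~\ref{lem:cheb}(i) gives
\[
\Big|\int e^{ij\theta}d(\lambda-\lambda')\Big|=\Big|\int\omega T_{|j|}\,d(\mu-\nu_n)\Big|\le\frac{\kappa\tau_L}{\tau_{|j|}} .
\]
Put $\ell=L-6$, so that $\tau_L/\tau_\ell\le CL^{-3}$. Fourier coefficients are bounded by the supremum norm. Hence every trigonometric polynomial $g$ of degree at most $\ell$ satisfies
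\begin{equation}\label{eq:exact}
\Big|\int g\,d(\lambda-\lambda')\Big|\le CL^{-3}\|g\|_\infty .
\end{equation}

\emph{Step 3: its mass is spread out.} Let $m=\lfloor\ell/2\rfloor$ and
\[
V(u)=\left(\frac{\sin(mu/2)}{m\sin(u/2)}\right)^4 .
\]
This is a non-negative trigonometric polynomial of degree $2m-2\le\ell$. It is at least $(2/\pi)^4$ for $|u|\le\pi/L$, and at most $\min(1,C(L|u|)^{-4})$ for $|u|\le\pi$. Let $I$ be the arc of length $2\pi/L$ centered at $t$. By \eqref{eq:exact},
\begin{align*}
\lambda'(I)&\le C\int V(\theta-t)\,d\lambda(\theta)+CL^{-3}\\
&\le C\int_{-\pi}^{\pi}V(u)(|\sin t|+|u|)\,du+CL^{-3}\le\frac{C\rho(t)}{L}.
\end{align*}
Together with \eqref{eq:rho}, this gives
\begin{equation}\label{eq:spread}
\int_I\rho^{-1}\,d\lambda'\le C/L .
\end{equation}

\emph{Step 4: reproducing a square root.} By (F2), $Q(\cos\theta)=|F(\theta)|^2$ with $F=\sum_{j\le L+1}b_j\varphi_j$, where the $\varphi_j$ are orthonormal for $\lambda$. The density of $\omega\mu$ is positive and Lipschitz, so \eqref{eq:phi} applies. By \eqref{eq:Q}, $\sum_j|b_j|^2\le5/4$.

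Write $F=F_0+F_1$, where $F_0$ collects the terms with $j\le\ell$. Only seven terms remain in $F_1$. Cauchy--Schwarz gives $|F_1|\le C\rho^{-1/2}$ and $\|F_0\|_\infty\le CL$. The second part of \eqref{eq:Q} then yields
\begin{equation}\label{eq:F0}
|F_0|\le|F|+|F_1|\le C\rho^{-1/2}\quad\text{on }\supp\lambda' .
\end{equation}
Let $K(\theta,t)=\sum_{j\le\ell}\varphi_j(\theta)\overline{\varphi_j(t)}$, and let $|\theta-t|$ denote distance on the circle. By \eqref{eq:phi} and (F5),
\begin{equation}\label{eq:K}
|K(\theta,t)|\le\frac{C\min(L,|\theta-t|^{-1})}{\sqrt{\rho(\theta)\rho(t)}} .
\end{equation}

We have $F_0(\theta)=\int K(\theta,t)F_0(t)\,d\lambda(t)$. As a function of $t$, the first factor has frequencies in $[-\ell,0]$ and the second has frequencies in $[0,\ell]$. So the integrand has degree at most $\ell$, and its modulus is at most $CL^3$. By \eqref{eq:exact}, replacing $\lambda$ by $\lambda'$ changes the integral by at most $C$. Using \eqref{eq:F0} and \eqref{eq:K},
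\[
|F_0(\theta)|\le C+\frac{C}{\sqrt{\rho(\theta)}}\int\frac{\min(L,|\theta-t|^{-1})}{\rho(t)}\,d\lambda'(t).
\]
Split the circle into $L$ equal arcs and apply \eqref{eq:spread}. The integral is at most $C\sum_{j\le L}(L/j)(1/L)\le C\log L$. Hence $|F|\le C\rho^{-1/2}\log L$ everywhere, and squaring proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}
Enlarge $L_0$ so that for $L\ge L_0$ the sequence $\tau_L$ decreases strictly and $\log(1/\tau_L)\ge\frac14L\log L$. By Corollary~\ref{cor:data}(i) there is a constant $n_0$ with $\eps_{n_0}\le\tau_{L_0}$.

Let $n\ge n_0$ and $\eps_n>0$. For $n_0\le i\le n$ define $L_i\ge L_0$ by $\tau_{L_i+1}<\eps_i\le\tau_{L_i}$, and put $L=L_n$. Then $L_i\le L$ and $\rho_{L_i}\ge\rho_{L+1}$. By Lemma~\ref{lem:height}, the points $x_{n_0},\dots,x_{n+1}$ satisfy the hypotheses of Lemma~\ref{lem:pack} with degree $L+1$ and $A=C\log^2L$. Therefore
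\begin{align*}
n-n_0&\le C\log L\sum_{j=1}^{L+1}\sqrt{\frac{L+1}{j}}\le CL\log L\\
&\le C\log(1/\tau_L)\le C\log(1/\eps_n).
\end{align*}
This is the claim for $n\ge n_0$. Smaller $n$ are covered by $\eps_n\le2$. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}
We restrict all functions to $\supp\mu$, which contains $x_2,x_3,\dots$ almost surely. Let $D=\binom{L+d}{d}$. Let $\Phi$ be the basis from (F6) for the restriction of $\PP_L$, and put $s=\|\Phi\|_2$. Since $\PP_L$ contains the constants, $s>0$ everywhere. Put $\Psi=\Phi/s$. Taking the trace in (F6) gives $\int s\,d\mu\le D$. For $q=\langle w,\Phi\rangle$, (F6) also gives
\begin{equation}\label{eq:lewis}
w=\int\Psi q\,d\mu,\qquad|q|\le s\int|q|\,d\mu .
\end{equation}
Let $m_*$ be the least power of two that is at least $16D$. Below, $m$ ranges over $2,4,8,\dots,m_*$. Put $\eta=1/(4m_*)$.

\emph{Step 1: a net of directions.} Let $J=\lceil\sqrt D/\eta\rceil$. Consider the polynomials $\Phi_a-(j/J)\Phi_b$, over all coordinates $a,b$ and integers $|j|\le J$. Suppose $x$ and $y$ give the same sign vector, and let $b$ maximize $|\Phi_b(x)|$. Then $\Phi_b$ has the same non-zero sign at both points, and each ratio $\Phi_a/\Phi_b$ differs between them by at most $1/J$. So the two values of $\Phi/|\Phi_b|$ are within distance $\eta$. Both have norm at least one, and projection onto the unit ball is a contraction. Hence $\|\Psi(x)-\Psi(y)\|_2\le\eta$.

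Keep one value of $\Psi$ for each sign vector. This gives a set $Y$ of unit vectors that comes within $\eta$ of every $\Psi(x)$. By (F7), $\log|Y|\le C_d\log D$.

\emph{Step 2: a net of polynomials.} Let $\NN_m$ be the set of sums of at most $19m$ vectors $\pm y/m$ with $y\in Y$. Then $\log|\NN_m|\le C_d\,m\log D$. We claim that if $q=\langle w,\Phi\rangle$ and $\int|q|\,d\mu\le3$, then some $\bar w\in\NN_m$ satisfies
\begin{equation}\label{eq:net}
|q/s-\langle\bar w,\Psi\rangle|\le2/m\quad\text{everywhere.}
\end{equation}

We start with Maurey's argument. By \eqref{eq:lewis}, $w$ is the mean of a random vector whose values are $0$ or of the form $\pm3\Psi(x)$. Some average of $m$ such values is within $3/\sqrt m$ of $w$. Replace each $\Psi(x)$ in it by a neighbor in $Y$. The result $\bar w$ is a sum of at most $3m$ vectors $\pm y/m$, and $\|w-\bar w\|_2\le3/\sqrt m+3\eta\le4/\sqrt m$.

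Next, while some $y\in Y$ has $|\langle w-\bar w,y\rangle|>1/m$, add $\pm y/m$ to $\bar w$ with the sign of that inner product. Each addition lowers $\|w-\bar w\|_2^2$ by at least $1/m^2$, so there are at most $16m$ additions. At the end $|\langle w-\bar w,\Psi(x)\rangle|\le1/m+4\eta\le2/m$ for all $x$. This proves \eqref{eq:net}.

\emph{Step 3: a good event.} Let $Z_i=\int(h_i)_+d\mu\ge\eps_i^2$, and let $g_i=(h_i)_+/Z_i$ be the sampling density at step $i$. For $\bar w\in\NN_m$ define the fixed set $A_{m,\bar w}=\{\langle\bar w,\Psi\rangle>2/m\}$. For any fixed set $A$, the process
\[
\mathbf 1\{x_2,\dots,x_n\notin A\}\,\exp\Big(\sum_{i<n}\int_Ag_i\,d\mu\Big),
\]
frozen if the algorithm stops, is a non-negative supermartingale, because $(1-a)e^a\le1$. It starts at one. Put $\Lambda_m=\log(m|\NN_m|/\delta)$. We apply Ville's maximal inequality and a union bound, using $\sum_m1/m\le1$. With probability at least $1-\delta$, for all $n$, all $m$ and all $A=A_{m,\bar w}$,
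\begin{equation}\label{eq:good}
x_2,\dots,x_n\notin A\implies\sum_{i<n}\int_Ag_i\,d\mu\le\Lambda_m .
\end{equation}
We work on this event.

\emph{Step 4: counting the steps.} Suppose $\eps_n>8E_L$ and let $i\le n$. Since $\|r_i/Z_i\|_\HH\le1/\eps_i$, there is $q_i\in\PP_L$ with
\[
h_i/Z_i-1/4\le q_i\le h_i/Z_i .
\]
By Lemma~\ref{lem:kkt}, $h_i\le0$ on $S_i$ and $\int|h_i|\,d\mu\le2Z_i$. It follows that $q_i\le0$ on $S_i$, that $(q_i)_+\le g_i$, and that
\[
\int(q_i)_+\,d\mu\ge\tfrac34,\qquad\int|q_i|\,d\mu\le3 .
\]
In particular $q_i\le3s$, by \eqref{eq:lewis}.

Let $B_m=\{4/m<q_i/s\le8/m\}$. Outside these sets $q_i\le4s/m_*$, which contributes at most $1/4$ to $\int(q_i)_+d\mu$. So
\begin{equation}\label{eq:levels}
\sum_m\int_{B_m}q_i\,d\mu\ge\tfrac12 .
\end{equation}
For each $m$, choose $\bar w$ for $q_i$ as in \eqref{eq:net}. Then $B_m\subseteq A_{m,\bar w}\subseteq\{q_i>0\}$, and the last set misses $S_i$. Put $G_i=\sum_{j<i}(q_j)_+$. By \eqref{eq:good}, $\int_{B_m}G_i\,d\mu\le\Lambda_m$. With $\Gamma=32\sum_m\Lambda_m/m$ we obtain
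\[
\sum_m\int_{B_m\cap\{G_i>\Gamma s\}}q_i\,d\mu\le\sum_m\frac{8}{m\Gamma}\int_{B_m}G_i\,d\mu\le\frac14 .
\]
Comparing with \eqref{eq:levels}, for every $i\le n$,
\[
\int(q_i)_+\mathbf 1\{G_i\le\Gamma s\}\,d\mu\ge\tfrac14 .
\]
At each point, $G_i$ increases by the increments $(q_i)_+\le3s$. So these integrands sum over $i$ to at most $(\Gamma+3)s$. Integrating gives $n\le4(\Gamma+3)D$.

There are $O(\log D)$ values of $m$, so $\Gamma\le C_d(\log^2D+\log(1/\delta))$. As $D\le(L+1)^d$, the first claim follows. For the second, take $\delta=1/n$ and $L=\lfloor c(n/\log^2n)^{1/d}\rfloor$, and apply \eqref{eq:EL}. Bounded values of $n$ are covered by $\eps_n\le2$. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}
Let $m=\lfloor n^{1/d}\rfloor$, so that $(m+1)^d>n$. There is a non-zero polynomial $q$ of degree at most $m$ in each variable that vanishes on $\supp\nu$. Scale it so that $\max|q|=1$ on the cube, and put $f(x)=q(x)^2\prod_a\omega(x_a)$. Then $\int f\,d\nu=0$, while \eqref{eq:nik} applied to $q^2$ gives $\int f\,d\mu\ge cm^{-2d}$.

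The coefficients of $q^2$ in the tensor Chebyshev basis have modulus at most $2^d$. The Gaussian kernel is a product kernel, so Lemma~\ref{lem:cheb}(i) gives
\[
\|f\|_\HH\le\Big(2\kappa\sum_{j\le2m}1/\tau_j\Big)^d\le e^{Cm\log(m+1)} .
\]
The claim follows from $\MMD(\mu,\nu)\ge\int f\,d\mu/\|f\|_\HH$. \qed

\begin{thebibliography}{99}
\bibitem{gretton} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf, and A. Smola, ``A kernel two-sample test,'' \emph{JMLR}, vol. 13, 2012.
\bibitem{welling} M. Welling, ``Herding dynamical weights to learn,'' in \emph{ICML}, 2009.
\bibitem{chen} Y. Chen, M. Welling, and A. Smola, ``Super-samples from kernel herding,'' in \emph{UAI}, 2010.
\bibitem{bach} F. Bach, S. Lacoste-Julien, and G. Obozinski, ``On the equivalence between herding and conditional gradient algorithms,'' in \emph{ICML}, 2012.
\bibitem{beck} A. Beck and M. Teboulle, ``A conditional gradient method with linear rate of convergence for solving convex linear systems,'' \emph{Math. Methods Oper. Res.}, vol. 59, 2004.
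\bibitem{skh} S. Lacoste-Julien, F. Lindsten, and F. Bach, ``Sequential kernel herding: Frank--Wolfe optimization for particle filtering,'' in \emph{AISTATS}, 2015.
\bibitem{tt} K. Tsuji and K. Tanaka, ``Sparse solutions of the kernel herding algorithm by improved gradient approximation,'' arXiv:2105.07900, 2021.
\bibitem{ttp} K. Tsuji, K. Tanaka, and S. Pokutta, ``Sparser kernel herding with pairwise conditional gradients without swap steps,'' arXiv:2110.12650, 2021.
\bibitem{briol} F.-X. Briol, C. Oates, M. Girolami, and M. Osborne, ``Frank--Wolfe Bayesian quadrature: Probabilistic integration with theoretical guarantees,'' in \emph{NIPS}, 2015.
\bibitem{khanna} R. Khanna, L. Hodgkinson, and M. W. Mahoney, ``Geometric rates of convergence for kernel-based sampling algorithms,'' arXiv:1907.08410, 2019.
\bibitem{lj} S. Lacoste-Julien and M. Jaggi, ``On the global linear convergence of Frank--Wolfe optimization variants,'' in \emph{NIPS}, 2015.
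\bibitem{protodash} K. S. Gurumoorthy, A. Dhurandhar, G. Cecchi, and C. Aggarwal, ``Efficient data representation by selecting prototypes with importance weights,'' arXiv:1707.01212, 2017.
\bibitem{siegelxu} J. W. Siegel and J. Xu, ``Optimal convergence rates for the orthogonal greedy algorithm,'' arXiv:2106.15000, 2021.
\bibitem{lisiegel} Y. Li and J. W. Siegel, ``Entropy-based convergence rates of greedy algorithms,'' arXiv:2304.13332, 2023.
\bibitem{gkq} ``Greedy kernel quadrature: Entropy-based rates and optimal convergence of sequential Bayesian quadrature,'' arXiv:2612.30488, 2026.
\bibitem{hol} S. Hayakawa, H. Oberhauser, and T. Lyons, ``Positively weighted kernel quadrature via subsampling,'' in \emph{NeurIPS}, 2022.
\bibitem{hayakawa} S. Hayakawa, ``Convex-geometric error bounds for positive-weight kernel quadrature,'' arXiv:2605.05705, 2026.
\bibitem{kelley} J. E. Kelley, ``The cutting-plane method for solving convex programs,'' \emph{J. SIAM}, vol. 8, 1960.
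\bibitem{dsw} S. De Marchi, R. Schaback, and H. Wendland, ``Near-optimal data-independent point locations for radial basis function interpolation,'' \emph{Adv. Comput. Math.}, vol. 23, 2005.
\bibitem{epperly} E. N. Epperly and E. Moreno, ``Kernel quadrature with randomly pivoted Cholesky,'' in \emph{NeurIPS}, 2023.
\bibitem{lewis} D. R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Math.}, vol. 63, 1978.
\bibitem{blm} J. Bourgain, J. Lindenstrauss, and V. Milman, ``Approximation of zonoids by zonotopes,'' \emph{Acta Math.}, vol. 162, 1989.
\bibitem{brs} A. Block, A. Rakhlin, and A. Shetty, ``On the performance of empirical risk minimization with smoothed data,'' in \emph{COLT}, 2024.
\bibitem{kog} T. Karvonen, C. Oates, and M. Girolami, ``Integration in reproducing kernel Hilbert spaces of Gaussian kernels,'' \emph{Math. Comp.}, vol. 90, 2021.
\bibitem{wilhelmsen} D. R. Wilhelmsen, ``A Markov inequality in several dimensions,'' \emph{J. Approx. Theory}, vol. 11, 1974.
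\bibitem{szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. AMS, 1975.
\bibitem{zygmund} A. Zygmund, \emph{Trigonometric Series}, 2nd ed. Cambridge University Press, 1959.
\bibitem{pollackroy} R. Pollack and M.-F. Roy, ``On the number of cells defined by a set of polynomials,'' \emph{C. R. Acad. Sci. Paris}, vol. 316, 1993.
\bibitem{shs} I. Steinwart, D. Hush, and C. Scovel, ``An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\end{thebibliography}
\end{document}
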